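\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law for Distributed Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold labeled examples, split between them by an adversary and consistent with an unknown hypothesis from a known class. They want to agree on a classifier with error $\eps$. The general protocols for this task send examples, and with $a$-bit hypotheses and $b$-bit examples they cost $O(ab\log(1/\eps))$ bits. We show that $O(a\sqrt b\,\log b\,\log(1/\eps))$ bits suffice for every finite class, and that some classes need $\Omega(a\sqrt b/\log^{3/2}b)$ bits at constant error. In particular, a small class can be learned with fewer bits than it takes to write down one example.

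For linear separators in $\R^d$ whose coefficients are $L$-bit words, we reduce the $O(d^2\log(1/\eps))$ words of Daum\'e, Phillips, Saha and Venkatasubramanian to $\tilde O(d^{3/2}\log(1/\eps))$ words for every $L$. When $L\ge d^{1+c}$ for a constant $c>0$, we reduce them to $O(d\log(1/\eps))$ words, which is optimal at constant error. Our protocols are improper and may use exponential local computation.
\end{abstract}

\section{Introduction}

How much must two parties communicate to classify the union of their data? \mbox{Daum\'e} et al.~\cite{DPSV} and Balcan et al.~\cite{BBFM} showed that the answer does not depend on the amount of data, however it is split. Their protocols run $O(\log(1/\eps))$ rounds of boosting, and each round sends a number of examples proportional to the VC-dimension. For linear separators in $\R^d$ this comes to $O(d^2\log(1/\eps))$ words, although the separator being sought takes only $O(d)$ words. Balcan et al.\ point out the same gap for general classes over $\{0,1\}^d$: the upper bound is $O(d^2)$ bits and the lower bound is $\Omega(d)$. The extra factor is the length of an example. We ask how much of it is necessary, and give two answers.

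First, in general the square root of it is necessary and sufficient. If hypotheses have $a$ bits and examples have $b$ bits, the worst-case two-party cost at constant error is $a\sqrt b$, up to powers of $\log b$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). For classes of size $2^{O(d)}$ over $\{0,1\}^d$, the gap between $d$ and $d^2$ therefore closes at $d^{3/2}$.

Second, for linear separators at high precision none of it is necessary. If the coefficients of the separator are $L$-bit words, then $\tilde O(\min\{d^{3/2},\,d+d^2/L\}\log(1/\eps))$ words suffice, even for arbitrary real data points (Theorem~\ref{thm:linear}). Once $L\ge d^{1+c}$, learning to constant error costs only a constant factor more than announcing the separator.

The protocols rest on one idea. Party $A$ describes its data by a sequence of random choices of hypotheses, and party $B$ predicts each choice by applying the same rule to its own data. A choice that $B$ predicts well is cheap to send. A choice that $B$ predicts badly exposes a difference between the two datasets, which is what the parties are looking for. A potential function converts the bits spent into progress on classification.

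\paragraph{Outline.}
Section~\ref{sec:background} fixes the model, and Section~\ref{sec:weak} reduces learning to finding a weak test. Section~\ref{sec:two} gives the general two-party protocol and Section~\ref{sec:k} a version for $k$ parties. Section~\ref{sec:linear} treats linear separators. The lower bound is in Section~\ref{sec:lower}.

\paragraph{Related Work.}
The model comes from \cite{DPSV0,DPSV,BBFM}. Balcan et al.\ improve on boosting for particular classes, including conjunctions, decision lists and parities. Kane et al.~\cite{KLMY} charge one unit per example and show that halfspaces need $\tilde\Omega(d+\log(1/\eps))$ units, which leaves open whether the length of the examples must be paid for. Braverman et al.~\cite{BKMS} learn halfspaces over any $n$-point domain in $\R^d$ with $O(d\log d\log n)$ bits, and prove a nearly matching lower bound for separators with unrestricted coefficients. On the $L$-bit grid their protocol uses $O(d^2L\log d)$ bits. The linear programming protocols of \cite{VWW,GLPSWY} also have a term of at least $d^2L$. Acharya et al.~\cite{ADFS} obtain communication sublinear in the dimension, for norm-bounded linear models and identically distributed data. We know of no earlier general protocol whose cost has a sublinear power of the example length at fixed polynomial dependence on $a$.

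Several of our ingredients are known. The sequence of choices in Section~\ref{sec:two} is the private multiplicative weights method \cite{HR,HLM} with the exponential mechanism \cite{MT}, and we send the choices with the sampling protocol of Braverman and Rao~\cite{BR}. The quantity $a\sqrt b$ also governs the sample complexity of private query release \cite{HR,BUV}, although privacy plays no role here. What we add is the reweighting that bounds the total divergence between the two parties' choices. The rescaling in Section~\ref{sec:linear} is in the spirit of \cite{Forster,DV}, but gives each point its own ellipsoid. The hard instance is modeled on the gap-$\ell_\infty$ and tribes problems \cite{BJKS,JKS}. Its analysis uses the cut-and-paste identity of \cite{BJKS} and an interpolation suggested by the forward-backward decomposition of Lyons and Zheng~\cite{LZ}. Hadar et al.~\cite{HLPS} prove related bounds for correlated Gaussian inputs.

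\section{Background}
\label{sec:background}

\paragraph{Model.}
Let $\HH$ be a class of at most $2^a$ functions from a domain $X$ to $\{0,1\}$, where $|X|\le 2^b$ and $a,b\ge2$. Points on which every hypothesis takes the same value can be merged, so we may assume $b\le2^a$. Each of $k$ parties holds a finite multiset $D_i$ of labeled examples, and some $h^*\in\HH$ is correct on their union $D$. The parties share a random string and have unlimited local computation. A protocol \emph{learns $\HH$ with error $\eps$}, where $0<\eps\le 1/2$, if with probability at least $0.99$ all parties output the same function $f:X\to\{0,1\}$ and $f$ errs on at most $\eps|D|$ examples. Its cost is the worst-case number of bits sent. When $k=2$ we call the parties $A$ and $B$.

As with boosting, $f$ need not belong to $\HH$. The requirement of a common output matters: without it, a party holding all the positive examples could simply output their indicator. We write $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$. Divergences and entropies are in nats, and $\log$ is to base two.

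\paragraph{Transmitting a sample.}
We use the following result \cite[Theorem~2.1]{BR}. Suppose a sender knows a distribution $P$ and a receiver knows a distribution $Q$ on the same finite set. For $0<\zeta\le1/2$ there is a shared-randomness protocol, of expected cost $O(\KL(P\|Q)+\log(1/\zeta))$, in which the sender obtains a sample from $P$ and the receiver obtains the same sample with probability at least $1-\zeta$. Neither needs to know the other's distribution. We say that the sample is \emph{transmitted against $Q$}.

Our protocols have parameters $N$ and $\eta$, and we put $\Lambda=\log(kNb/\eta)$. They make $2^{O(\Lambda)}$ transmissions in expectation, so a suitable $\zeta=2^{-O(\Lambda)}$ makes all of them correct with probability $0.995$. We therefore analyze them with error-free transmissions of expected cost $O(\KL(P\|Q)+\Lambda)$. Stopping at $200$ times the bound on the expected total cost then gives a protocol in the sense above.

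\paragraph{VC bounds.}
We need two standard facts. A family of sets of VC-dimension $v\ge1$ can be split, for any distribution $\nu$ and any $0<\xi<1$, into $(O(1/\xi))^{v}$ parts so that any two sets in one part differ on $\nu$-measure at most $\xi$ \cite{Haussler}. If sets are indexed by $u\in\R^n$, and the membership of each point is a Boolean combination of two quadratic inequalities in $u$, then the VC-dimension is $O(n)$ \cite{GJ}.

\section{Reduction to Weak Tests}
\label{sec:weak}

Suppose $A$ knows a distribution $\mu$ on $X$, $B$ knows a distribution $\nu$, and some $h^*\in\HH$ has $\mu(h^*)=1$ and $\nu(h^*)=0$. The \emph{advantage} of a function $W$ is $\adv(W)=\mu(W)-\nu(W)$. A \emph{$\delta$-tester} is a protocol that, for every such pair, gives both parties the same $W:X\to[-1,1]$, with $\adv(W)\ge\delta$ with probability at least $\delta$. Boosting \cite{FS} turns a tester into a learner.

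\begin{lemma}
\label{lem:boost}
Let $\delta\le1/2$. A $\delta$-tester of expected cost $C$ gives a two-party protocol that learns $\HH$ with error $\eps$ at expected cost $O(a+\delta^{-3}(C+\log(1/\delta))\log(1/\eps))$.
\end{lemma}

\begin{proof}
Let $P$ be the empirical distribution of one party's positive examples and $Q$ that of the other's negative examples. We first find a common $f$ with $P(f=0)\le\eps$ and $Q(f=1)\le\eps$. We may assume $\eps\ge1/(2|X|)$, since that error on the uniform distributions over the two supports means no mistakes at all.

The parties keep a common function $F$, initially $0$. They repeatedly run the tester on $\mu\propto e^{-F}P$ and $\nu\propto e^{F}Q$ and estimate $\adv(W)$ to within $\delta/4$, using $O(\log(1/\delta))$ bits. If the estimate is at least $3\delta/4$, they add $\delta W/4$ to $F$. Each run leads to an update with probability at least $\delta$. An update has $\adv(W)\ge\delta/2$, so by Hoeffding's lemma it multiplies $Z=P(e^{-F})\,Q(e^{F})$ by at most $\exp(-\delta\,\adv(W)/4+\delta^2/16)\le e^{-\delta^2/16}$.

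After $O(\delta^{-2}\log(1/\eps))$ updates, $Z\le\eps^2/2$. The owner of $P$ announces the exponent of the least power of two $u\ge P(e^{-F})$, and $f$ is the indicator of $e^{-F}\le u/\eps$. Markov's inequality gives $P(f=0)\le\eps$ and $Q(f=1)\le uQ(e^F)/\eps\le 2Z/\eps\le\eps$.

Let $f_{ij}$ be this function for the positives of party $i$ and the negatives of party $j\ne i$, or the appropriate constant if either set is empty. Let $f_{ii}\in\HH$ be a hypothesis consistent with $D_i$, announced by party $i$. The output is
\begin{equation}
\label{eq:combine}
f=\bigvee_i\bigwedge_j f_{ij}.
\end{equation}
A positive example of party $i$ is misclassified only if some $f_{ij}$ rejects it. A negative example of party $j$ is misclassified only if some $f_{ij}$ accepts it. With $k$ parties the error is thus at most $(k-1)\eps$.
\end{proof}

\section{A Two-Party Protocol}
\label{sec:two}

If $B$ had a rough estimate of $\mu(h)$ for every $h$, it could choose a good test by itself. Party $A$ will convey such estimates through a sequence of approximate maximizations.

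An \emph{$(N,\eta)$-scheme}, with $\eta\le1$, is a deterministic public procedure with $N$ steps. At each step it presents a \emph{menu}, which depends only on the earlier selections. The menu has at most $2^{a+1}$ items, each a function $s:X\to\{0,1\}$ with an offset $o(s)\in[0,1]$, and one item is selected. A selection is \emph{good} for $\mu$ if it maximizes $\mu(s)-o(s)$ over the menu to within $\eta$. At the end the scheme outputs numbers $e(h)$. For every $\mu$ for which all selections were good, they must satisfy $|e(h)-\mu(h)|\le1/4$ for all $h\in\HH$.

To \emph{finish} a scheme, $B$ announces an $h\in\HH$ with $\nu(h)=0$ and $e(h)\ge3/4$, or an arbitrary hypothesis if there is none. If all selections were good, then $h^*$ qualifies, and every qualifying $h$ has advantage at least $1/2$.

\begin{lemma}[cf.~\cite{HR,HLM}]
\label{lem:mw}
Every class has an $(O(b),1/32)$-scheme, and its estimates are accurate to $1/8$.
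\end{lemma}

\begin{proof}
Let $\sigma_1$ be uniform on $X$. The menu at step $t$ consists of $h$ and $1-h$ for all $h\in\HH$, with $o(s)=\sigma_t(s)$. After $s_t$ is selected, set $\sigma_{t+1}\propto e^{s_t/2}\sigma_t$. By Hoeffding's lemma,
\[
\KL(\mu\|\sigma_{t+1})\le\KL(\mu\|\sigma_t)-\tfrac12\bigl(\mu(s_t)-\sigma_t(s_t)\bigr)+\tfrac1{32}.
\]
Since $\KL(\mu\|\sigma_1)\le b$, over $N=\lceil64b\rceil$ steps the average of $\mu(s_t)-\sigma_t(s_t)$ is at most $3/32$. With good selections, the average of $\max_h|\mu(h)-\sigma_t(h)|$ is then at most $1/8$. Let $e(h)$ be the average of $\sigma_t(h)$.
\end{proof}

Announcing all the selections would cost about $aN$ bits. Algorithm~\ref{alg:predict} reduces this to about $a\sqrt N$. The parties keep a common function $\Phi:X\to\R$, and on each menu they form the distributions
\[
\lambda_A(s)\propto\exp\Bigl(\beta\bigl[\mu((1-\Phi)s)-o(s)\bigr]\Bigr),\qquad
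\lambda_B(s)\propto\exp\Bigl(\beta\bigl[\nu((1+\Phi)s)-o(s)\bigr]\Bigr).
\]
Party $A$ makes the selections, and $B$ replies with what it would have selected. A small multiple of the difference is added to $\Phi$, which pulls $\lambda_A$ and $\lambda_B$ together. If $\Phi$ stays small, the selections remain good. If it grows, it is itself a test.

The algorithm has a parameter $\alpha\in(0,1]$, which equals $1$ except in Section~\ref{sec:k}. The other parameters are
\[
\beta=\frac2\eta\ln\frac{400N2^{a+1}}{\eta^2},\qquad
\kappa=\frac{\eta}{16\sqrt{\alpha N}},\qquad
\ell=\max\Bigl\{1,\Bigl\lfloor\frac1{2\beta\kappa}\Bigr\rfloor\Bigr\}.
\]
Steps are grouped in blocks of length $\ell$ because, when $a\ll\sqrt N$, we cannot afford even one bit per step. We write $\lambda_A^t,\lambda_B^t$ for the distributions on the menu determined by $s_1,\dots,s_{t-1}$.

\begin{algorithm}[htbp]
\caption{\textsc{PredictAndReweight}}
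\label{alg:predict}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu$ at $A$, $\nu$ at $B$, a public $(N,\eta)$-scheme. \textbf{Init:} $\Phi=0$.
\FOR{each block of $\ell$ consecutive steps (the last may be shorter)}
\STATE $A$ transmits the sequence $(s_t)$ for the block, drawn step by step from $\lambda_A^t$, against the law of a sequence drawn step by step from $\lambda_B^t$.
\STATE With $(s_t)$ fixed, $B$ transmits $(s'_t)\sim\prod_t\lambda_B^t$ against $\prod_t\lambda_A^t$.
\STATE Let $g=\sum_t(s_t-s'_t)$. With probability $\alpha$, by a shared coin, set $\Phi:=\Phi+\kappa g$.
\STATE $A$ announces whether $\mu(\Phi^2)>\eta^2/16$. If so, \textbf{return} $\Phi/2$ clipped to $[-1,1]$.
\ENDFOR
\STATE Finish the scheme and \textbf{return} the announced hypothesis.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}
\label{lem:sqrt}
Algorithm~\ref{alg:predict} is an $(\eta^2/256)$-tester of expected cost $O\bigl(\eta^{-2}\Lambda(a+\Lambda)\sqrt{N/\alpha}\bigr)$.
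\end{lemma}

\begin{proof}
Write $\|g\|^2=\mu(g^2)+\nu(g^2)$ and $\Delta(g)=\mu((1-\Phi)g)-\nu((1+\Phi)g)$. Our potential is
\[
\Psi(\Phi)=\tfrac12\mu\bigl((1-\Phi)^2\bigr)+\tfrac12\nu\bigl((1+\Phi)^2\bigr)=1-\adv(\Phi)+\tfrac12\|\Phi\|^2 .
\]
It is nonnegative, starts at $1$, and satisfies
\begin{equation}
\label{eq:step}
\Psi(\Phi+\kappa g)=\Psi(\Phi)-\kappa\Delta(g)+\tfrac12\kappa^2\|g\|^2 .
\end{equation}

\emph{One block.} Condition on everything before a block of length $\ell'\le\ell$. By the chain rule, the expected sum of the divergences of its two transmissions is
\begin{equation}
\label{eq:div}
K=\sum_t\E\bigl[\KL(\lambda_A^t\|\lambda_B^t)+\KL(\lambda_B^t\|\lambda_A^t)\bigr]
=\sum_t\E\ln\frac{\lambda_A^t(s_t)\,\lambda_B^t(s'_t)}{\lambda_B^t(s_t)\,\lambda_A^t(s'_t)}
=\beta\,\E\,\Delta(g).
\end{equation}
The last equality holds because the offsets and normalizing constants cancel.

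Fix $x\in X$ and reveal the pairs $(s_t,s_t')$ in order. Given the earlier pairs, $s_t(x)-s'_t(x)$ has variance at most $1/2$. By Pinsker's inequality its mean $m_t$ satisfies $m_t^2\le\frac12\KL(\lambda_A^t\|\lambda_B^t)$. Splitting $g(x)$ into a martingale and the sum of the $m_t$ gives
\[
\E\,g(x)^2\le2\cdot\frac{\ell'}2+2\ell'\sum_t\E\,m_t^2\le\ell'(1+K).
\]
If $\ell>1$, then $\kappa\ell'\le1/(2\beta)$. If $\ell=1$, we have the simpler bound $g(x)^2\le1$. In either case $\frac12\kappa^2\E\|g\|^2\le\kappa^2\ell'+\kappa K/(2\beta)$. By \eqref{eq:step} and \eqref{eq:div}, the expected change of $\Psi$ over the block is at most $\alpha(\kappa^2\ell'-\kappa K/(2\beta))$. Summing over the blocks that are executed,
\begin{equation}
\label{eq:master}
\E\,\Psi_{\mathrm{end}}+\frac{\alpha\kappa}{2\beta}\,\E\sum_{\text{blocks}}K\ \le\ 1+\alpha\kappa^2N\ =\ 1+\frac{\eta^2}{256}.
\end{equation}

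\emph{Cost.} By \eqref{eq:master}, the expected total divergence is $O(\beta/(\alpha\kappa))=O(\eta^{-1}\beta\sqrt{N/\alpha})$. Since $\ell\ge1/(4\beta\kappa)$, there are at most $1+4\beta\kappa N=O(\beta\sqrt{N/\alpha})$ blocks, each with overhead $O(\Lambda)$. Finishing costs $O(a)$. As $\beta=O((a+\Lambda)/\eta)$, the bound follows.

\emph{Advantage.} By \eqref{eq:master} and Markov's inequality, $\Psi_{\mathrm{end}}\le1+\eta^2/64$ with probability at least $1-\frac{1+\eta^2/256}{1+\eta^2/64}\ge\eta^2/100$. The probability that some $s_t$ misses the maximum of $\mu((1-\Phi)s)-o(s)$ by more than $\eta/2$ is at most $N2^{a+1}e^{-\beta\eta/2}=\eta^2/400$. So with probability at least $\eta^2/256$ the first event occurs and the second does not. Assume this.

Suppose the algorithm returns in Line~6. Then $\|\Phi\|^2>\eta^2/16$, so $\Psi(\Phi)\le1+\|\Phi\|^2/4$, which says that $\adv(\Phi)\ge\|\Phi\|^2/4$. Clipping a number $y$ to $[-2,2]$ changes it by at most $y^2/8$. The returned function therefore has advantage at least $\|\Phi\|^2/16>\eta^2/256$.

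Otherwise $\mu(\Phi^2)\le\eta^2/16$ throughout, so $|\mu(\Phi s)|\le\eta/4$ for every item $s$. Every selection is then good, and finishing gives advantage at least $1/2$.
\end{proof}

Take $\alpha=1$ and the scheme of Lemma~\ref{lem:mw}. Then $\eta$ is constant, $N=O(b)$, and $\Lambda=O(\log b)=O(a)$. Lemma~\ref{lem:boost} gives our main upper bound.

\begin{theorem}
\label{thm:main}
Two parties can learn any class of at most $2^a$ hypotheses over a domain of at most $2^b$ points with error $\eps$, using $O(a\sqrt b\,\log b\,\log(1/\eps))$ bits of communication.
\end{theorem}

The output is determined by the items drawn and the bits announced. It thus has a description whose length is polynomial in $a$ and $b$ and independent of $|D|$, and the usual Occam bound on generalization applies to it.

\section{$k$-Party Protocol}
\label{sec:k}

An observer without data cannot follow Algorithm~\ref{alg:predict}, because each transmission is decoded with the receiver's own distribution. A smaller $\alpha$ makes the returned test short enough to send explicitly.

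\begin{theorem}
\label{thm:k}
Any $k$ parties can give a coordinator that holds no data a classifier with error $\eps$, using $\tilde O(k^2ab^{2/3}\log(1/\eps))$ bits. Forwarding it to all parties multiplies this bound by at most $k$. Here $\tilde O$ hides powers of $\log(kb)$.
\end{theorem}

\begin{proof}
Use the scheme of Lemma~\ref{lem:mw} with $\alpha=N^{-1/3}$. By Lemma~\ref{lem:sqrt} a run of the tester has expected cost $\tilde O(aN^{2/3})$. Every item of this scheme is a hypothesis or its complement, and in expectation at most $2\alpha N$ items enter $\Phi$. So the returned test can be written out in $O(aN^{2/3})$ expected bits. Each ordered pair of parties builds $f_{ij}$ with error $\eps/k$ as in Lemma~\ref{lem:boost}, and sends the coordinator its accepted tests and its threshold. Each party also sends $f_{ii}$. The coordinator outputs \eqref{eq:combine}.
\end{proof}

\section{Linear Separators}
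\label{sec:linear}

For $d\ge2$ and $L\ge1$, let $\HH_{d,L}$ consist of the classifiers $x\mapsto\one[\ip wx+w_0>0]$ on $\R^d$ whose coefficients are integers of absolute value at most $2^L$. A \emph{word} is $L$ bits, so a hypothesis takes $O(d)$ words and $a=O(dL)$. The data points are arbitrary. For example, data in the unit ball with margin $\gamma$ is covered with $L=O(\log(d/\gamma))$.

Theorem~\ref{thm:main} alone is not enough here, because $b$ grows with $L$. We first construct a scheme with $\tilde O(d)$ steps. We then give a second tester that pays for the length of a hypothesis only once. In this section $\tilde O$ hides powers of $\log(dL)$.

\subsection{A Short Scheme}

We choose an integer representative for each class of points of $\R^d$ that $\HH_{d,L}$ cannot tell apart. Consider the system in $(y,q)$ that requires $q\ge1$, $\ip wy+w_0q\ge1$ for the hypotheses accepting the class, and $\ip wy+w_0q\le0$ for the rest. It is feasible by scaling. By Cramer's rule and clearing the denominator, it has an integer solution with entries of $O(d(L+\log d))$ bits.

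Put $n=d+2$. Represent the class by $x=(y,q,1)\in\mathbb Z^n$ and a hypothesis by $u=(2w,2w_0,-1)$. Then $\ip ux$ is an odd integer whose sign gives the label. Let $X$ be the set of representatives, and fix an integer $G=O(d(L+\log d))$, $G\ge d$, with $|x|^2,|u|^2\le2^G$ for all $x$ and $u$.

\begin{lemma}
\label{lem:frame}
For every integer $r\ge1$, the class $\HH_{d,L}$ has an $(N,\eta)$-scheme with $\eta=1/(32r)$ and $N=O(r^2d\,G^{1/r}\log(rG))$. All its menus have VC-dimension $O(d)$.
\end{lemma}

\begin{proof}
The scheme first builds a rounding of $X$ that preserves each hypothesis on most of $\mu$. It keeps a positive definite matrix $M_x$ for every $x\in X$, initially $2^{-G}$ times the identity. Write $\|y\|_M^2=y^\top My$, and call $u$ \emph{$\gamma$-resolved at $x$} if
\[
\|u\|_{M_x^{-1}}\le2^\gamma\,|\ip ux| .
\]
The matrices only increase, so this property persists once it holds. Let $\rho=G^{1/r}$ and $\gamma_i=2\rho^{r-i}$. Initially every $u$ is $\gamma_0$-resolved everywhere.

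There are $r$ phases of $\lceil4n\rho/\eta\rceil$ steps each. In phase $i$ the menu has one item $s_u$, with offset $0$, for each hypothesis $u$. We set $s_u(x)=1$ if $u$ was $\gamma_{i-1}$-resolved at $x$ when the phase began and is not currently $\gamma_i$-resolved at $x$. When $s_u$ is selected, every $x$ with $s_u(x)=1$ receives the update
\[
M_x:=M_x+uu^\top/\tau^2,\qquad\text{where $\tau$ is the least power of two with }\tau\ge|\ip ux| .
\]

We claim that a point is updated at most $4n\rho$ times in a phase. Let $M^\circ$ be its matrix when phase $i$ begins. An update multiplies $\det M_x$ by $1+\|u\|^2_{M_x^{-1}}/\tau^2\ge4^{\gamma_i-1}$. It increases the trace of $(M^\circ)^{-1}M_x$ by at most $4^{\gamma_{i-1}}$. After $jn$ updates, where $j\ge1$ is real, the AM--GM inequality for the eigenvalues of this matrix gives
\[
4^{(\gamma_i-1)j}\le1+j4^{\gamma_{i-1}}\le2^j4^{\gamma_{i-1}} .
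\]
Since $\gamma_i\ge2$, we get $j\le2\gamma_{i-1}/(2\gamma_i-3)\le4\rho$, as claimed.

The $\mu$-masses of the items selected in a phase thus sum to at most $4n\rho$, so one of them is at most $\eta$. If that selection was good, every item had mass at most $2\eta$ at that step, and the items only shrink during the phase. After all phases, therefore, each $u$ is $2$-resolved outside a set of mass $2\eta r=1/16$.

Let $N'=O(r^2d\rho)$ be the number of steps so far. The \emph{record} of $x$ lists, for each step, whether $x$ was updated and with which $\tau$. There are at most $(G+2)^{N'}$ records, and the record determines $M_x$. Each update adds at most $1$ to $\|x\|_{M_x}^2$, so $M_x^{1/2}x$ lies in the ball of radius $\sqrt{1+N'}$. Cut this ball into $(O(N'))^n$ pieces of diameter at most $1/5$. Let $\hat x$ be the first point of $X$ with the same record and the same piece as $x$. If $u$ is $2$-resolved at $x$, then
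\[
|\ip u{x-\hat x}|\le\|u\|_{M_x^{-1}}\,\|x-\hat x\|_{M_x}\le\tfrac45|\ip ux| ,
\]
so $u$ gives $x$ and $\hat x$ the same label.

The map $x\mapsto\hat x$ is public and takes at most $2^{b'}$ values, with $b'=O(N'\log G+n\log N')$. We conclude by running the scheme of Lemma~\ref{lem:mw} on these values, reading each item as a function of $x$ through $\hat x$. This takes $O(b')$ steps, and the estimates are accurate to $1/8+1/16$. The early menus are defined by two quadratic inequalities in $u$. The later ones are halfspaces and their complements, composed with a fixed map. All have VC-dimension $O(d)$.
\end{proof}

\subsection{Paying for the Precision Once}

In the second tester, $B$ replies with a random item that its own data can hardly distinguish from $A$'s selection. If the exchange is expensive, the two items must differ on a set that has substantial mass for $A$ and almost none for $B$.

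\begin{lemma}
\label{lem:cells}
An $(N,\eta)$-scheme whose menus have VC-dimension at most $v$, where $v\ge1$, gives an $(\eta/8)$-tester of expected cost $O((a+\Lambda)/\eta+Nv\Lambda)$.
\end{lemma}

\begin{proof}
Let $\xi=\eta/(8N)$ and $\beta=(2/\eta)\ln(2^{a+2}N)$. The parties keep a common set $U\subseteq X$, initially empty. At each step, $A$ forms the distribution $\lambda(s)\propto\exp(\beta[\mu(s\one_{X\setminus U})-o(s)])$ on the menu. Party $B$ privately splits the menu into $M$ cells, with $\ln M=O(v\Lambda)$, so that two items in one cell differ on $\nu$-measure at most $\xi$ and have offsets within $\xi$. Let $C(s)$ be the cell of $s$.

First $A$ transmits $s\sim\lambda$ against the distribution $s\mapsto1/(M|C(s)|)$, and $s$ is selected. Then $B$ transmits a uniform $s'\in C(s)$ against $\lambda$. The set $\{s\ne s'\}$ is added to $U$, and $A$ announces whether $\mu(U)>\eta/4$. If so, they return $\one_U$. If this never happens, they finish the scheme.

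We always have $\nu(U)\le N\xi=\eta/8$, so an early return has advantage at least $\eta/8$. While $\mu(U)\le\eta/4$, each selection is good except with probability $2^{a+1}e^{-\beta\eta/2}=1/(2N)$. The tester therefore succeeds with probability at least $1/2$.

The cell sizes cancel in the expected sum of the two divergences of a step:
\[
\E\ln\bigl(\lambda(s)M|C(s)|\bigr)+\E\ln\frac1{|C(s)|\,\lambda(s')}
=\ln M+\E\ln\frac{\lambda(s)}{\lambda(s')}
\le\ln M+\beta\xi+\beta\,\E\,\mu\bigl(\{s\ne s'\}\setminus U\bigr).
\]
The last term is $\beta$ times the expected increase of $\mu(U)$, and these increases sum to at most $1$. The expected cost is thus $O(\beta+Nv\Lambda)$.
\end{proof}

\begin{theorem}
\label{thm:linear}
Two parties can learn $\HH_{d,L}$ with error $\eps$ using
\[
\tilde O\bigl(\min\{d^{3/2}L,\ dL+d^2\}\,\log(1/\eps)\bigr)\text{ bits}.
\]
For every constant $c>0$ and $L\ge d^{1+c}$, they can do so with $O(dL\log(1/\eps))$ bits, that is, with $O(d\log(1/\eps))$ words. For all $d$ and $L$, error $1/10$ requires $\Omega(dL)$ bits.
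\end{theorem}

\begin{proof}
With $r=\lceil\log G\rceil$, Lemma~\ref{lem:frame} has $N=\tilde O(d)$ and $1/\eta=\tilde O(1)$. Lemmas~\ref{lem:sqrt} and~\ref{lem:cells} give testers of cost $\tilde O(d^{3/2}L)$ and $\tilde O(dL+d^2)$, and Lemma~\ref{lem:boost} applies.

If $L\ge d^{1+c}$, then $G=O(L^2)$. Take a constant $r$ with $2/r<c/(1+c)$, so that $\eta$ is constant. The tester of Lemma~\ref{lem:cells} then costs $O(dL+d^2L^{2/r}\log^2L)=O(dL)$.

The lower bound is a standard counting argument. Give $B$ no data, let $w_0=-1$, and draw $w$ uniformly from $\{0,\dots,2^L-1\}^d$. For $i\le d$ and $j\le L$, let $t_{ij}$ be the $L$-bit number formed by the first $j-1$ bits of $w_i$, then a one, then zeros. Give $A$ the $dL$ points $e_i/(t_{ij}-1/2)$. The label of point $(i,j)$ is the $j$th bit of $w_i$. So $w$ can be decoded bit by bit from a classifier and the set of pairs $(i,j)$ on which it errs. There are at most $2^{dL/2}$ sets of at most $dL/10$ pairs. With the randomness fixed and $C$ bits sent, $B$ has at most $2^C$ possible outputs. Hence $2^{C+dL/2}\ge0.99\cdot2^{dL}$.
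\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

We now show that Theorem~\ref{thm:main} is tight up to powers of $\log b$. In the hard instance, the two datasets differ slightly in every feature and completely in a few hidden ones. The parties can try to accumulate the slight differences or to find the hidden features, and we show that both are expensive.

\paragraph{The instance.}
Let $m$ be large and $1\le T\le2^{\sqrt m}$. The domain is $X=[T]\times\mathbb Z_8^m$. A hypothesis chooses, for each $t\in[T]$, a coordinate $j_t$ and a set $I_t$ of four cyclically consecutive residues. It accepts $(t,x)$ if $x_{j_t}\in I_t$. Thus $|\HH|\le(8m)^T$.

Let $\mathbb T=\R/\mathbb Z$, $\theta=1/(32\sqrt{\ln m})$ and $\tau^2=\theta/\sqrt m$. For $y\in\mathbb T^{T\times m}$ with rows $y^t$, let $\mu_y$ be the law of $(t,\lfloor8(y^t+\theta\Gamma)\rfloor)$, where $t$ is uniform and $\Gamma$ is a standard Gaussian in $\R^m$. We have $\|\theta\Gamma\|_\infty\le1/16$ except with probability $2/m$. So we can fix multisets $D(y)$, all of one size, whose empirical distributions are within $o(1)$ of $\mu_y$ in total variation and whose points all arise from noise with $\|\theta\Gamma\|_\infty\le1/16$.

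Draw the following independently: a uniform $z\in\mathbb T^{T\times m}$, standard Gaussians $Z_A,Z_B\in\R^{T\times m}$, and for each $t$ a set $J_t\subseteq\{t\}\times[m]$, which has size $1$ or $2$ with equal probability and is uniform given its size. With $J=\bigcup_tJ_t$, put
\[
p=z+\tau Z_A,\qquad q=z+\tfrac12\one_J+\tau Z_B .
\]
Party $A$ receives $D(p)$ labeled positive, and $B$ receives $D(q)$ labeled negative.

Except with probability $2Te^{-1/(1024\tau^2)}=o(1)$, every $J_t$ contains a position $i$ with $\tau|Z_{A,i}-Z_{B,i}|\le1/16$. Let $c$ be a multiple of $1/8$ within $1/16$ of $p_i$. Before rounding, $A$'s values at position $i$ are within $1/8$ of $c$, and $B$'s are within $3/16$ of $c+1/2$. The arc $[c-1/4,c+1/4)$ separates them. So with probability $1-o(1)$ the data is consistent with $\HH$.

\paragraph{What the output can reveal.}
Suppose a protocol of cost $C$ learns $\HH$ with error $1/10$. Cut it off after $C$ bits on inconsistent inputs too, and fix its randomness so that it fails on our distribution with probability at most $\delta_0=0.011$. Let the \emph{outcome} $O$ be the pair (transcript, $f$) if both parties output the same $f$, and $\bot$ otherwise. Every outcome other than $\bot$ corresponds to a rectangle in $(p,q)$.

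The classifier may contain far more than $C$ bits, because the inputs are correlated. The next lemma shows that this excess disappears once we condition on the source of the correlation.

\begin{lemma}
\label{lem:info}
Let $Y$ be a random variable such that $p$ and $q$ are independent given $Y$. Let $V$ be a standard Gaussian vector independent of $Y$. Then $\E\,\bigl|\E[V\mid O,Y]\bigr|^2\le2(C+2)$.
\end{lemma}

\begin{proof}
Given $Y$ and the transcript, the inputs are still independent, and so are the two outputs. Let them take the value $f$ with probabilities $\pi_f$ and $\pi'_f$. Since $u\ln(1/u)\le\sqrt u$, the conditional entropy of $O$ is at most $\sum_f\sqrt{\pi_f\pi'_f}+1\le2$, where the $1$ accounts for $\bot$. Hence $H(O\mid Y)\le C+2$.

For an event $E$ of probability $u$, a unit vector $w$ and $\lambda>0$, Jensen's inequality gives $\exp(\lambda\,\E[\ip wV\mid E])\le e^{\lambda^2/2}/u$. Optimizing over $\lambda$ and $w$ gives $|\E[V\mid E]|^2\le2\ln(1/u)$. Apply this, given $Y$, to each value of $O$ and average.
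\end{proof}

\begin{theorem}
\label{thm:lower}
For all sufficiently large $b$ and all $a$ with $\log(2b)\le a\le2^{\sqrt b/3}$, there is a class of at most $2^a$ hypotheses over at most $2^b$ points for which two-party learning with error $1/10$ requires $\Omega(a\sqrt b/\log^{3/2}b)$ bits.
\end{theorem}

\begin{proof}
Take $m=\lfloor b/4\rfloor$ and $T=\lfloor a/\log(8m)\rfloor$. It suffices to bound
\[
\omega=\frac{C+2}{T\theta\sqrt m}
\]
below by a positive constant.

For an outcome $o$ with classifier $f$, let $F_o(y)=\mu_y(f)$, and let $F_\bot=0$. Then $F_o(y)=\frac1T\sum_tF_o^t(y^t)$, where each $F_o^t$ takes values in $[0,1]$. Its gradient is $\theta^{-1}\E[f\,\Gamma]$, which has norm at most $1/\theta$. So $|\nabla F_o|\le1/(\theta\sqrt T)$. A classifier with error $1/10$ has advantage at least $0.8$ on the two multisets, and therefore
\begin{equation}
\label{eq:correct}
\E[F_O(p)-F_O(q)]\ge0.8(1-\delta_0)-\delta_0-o(1)\ge0.77 .
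\end{equation}
We bound the left side from above by moving from $p$ to $z$, then to $z+\frac12\one_J$, and then to $q$.

\emph{The slight differences.} Let $\Xi$ be another independent standard Gaussian. For $\varphi\in[0,\pi/2]$ put $S=\sin^2\varphi\;Z_A+\sin\varphi\cos\varphi\;\Xi$ and $y=z+\tau S$, so that $y$ moves from $z$ to $p$. The derivative $V=dS/d\varphi=\sin2\varphi\;Z_A+\cos2\varphi\;\Xi$ is a standard Gaussian. The Gaussian vectors $S$ and $Z_A-S$ are uncorrelated, hence independent. Because $z$ is uniform, $Y=(y,J)$ is independent of $(Z_A,Z_B,\Xi)$. The inputs
\[
p=y+\tau(Z_A-S),\qquad q=y-\tau S+\tfrac12\one_J+\tau Z_B
\]
are therefore independent given $Y$. By Lemma~\ref{lem:info},
\[
\Bigl|\frac d{d\varphi}\E F_O(y)\Bigr|=\tau\,\bigl|\E\ip{\nabla F_O(y)}{\E[V\mid O,Y]}\bigr|\le\frac{\tau\sqrt{2(C+2)}}{\theta\sqrt T}=\sqrt{2\omega}.
\]
We integrate over $\varphi$. The same argument applies with the parties exchanged and $z+\frac12\one_J$ in place of $z$. Together they give
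\begin{equation}
\label{eq:small}
\E[F_O(p)-F_O(z)]+\E[F_O(z+\tfrac12\one_J)-F_O(q)]\le\pi\sqrt{2\omega}.
\end{equation}

\emph{The hidden features.} Let $P_{z,J}$ be the law of $O$ given $(z,J)$. Each $P_{z,J}(o)$ is smooth in $z$, and is either always positive or always zero. For a position $i\in[T]\times[m]$,
\[
\partial_iP_{z,J}(o)=\tau^{-1}\,\E\bigl[(Z_{A,i}+Z_{B,i})\one_{O=o}\mid z,J\bigr].
\]
Lemma~\ref{lem:info} with $Y=(z,J)$ and $V=(Z_A+Z_B)/\sqrt2$ gives
\[
\sum_i\E\sum_o\Bigl(\partial_i\sqrt{P_{z,J}(o)}\Bigr)^2=\frac1{2\tau^2}\,\E\,\bigl|\E[V\mid O,Y]\bigr|^2\le\frac{C+2}{\tau^2}=Tm\,\omega .
\]
Write $\hel^2(P,Q)=\frac12\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2=1-\sum_o\sqrt{P(o)Q(o)}$, and let $z'=z+e_i/2$. We apply the Cauchy--Schwarz inequality along the segment from $z$ to $z'$ and use that $z$ is uniform. For a uniform position $i$ independent of $J$, this gives
\begin{equation}
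\label{eq:hel}
\E\,\hel^2(P_{z,J},P_{z',J})\le\omega/8 .
\end{equation}

For $o\ne\bot$, the rectangle property lets us write $P_{z,J}(o)=A_o(z)B_o(z+\frac12\one_J)$ for some functions $A_o,B_o$. If $i\notin J$ and $J^+=J\cup\{i\}$, it follows that $P_{z,J^+}(o)P_{z',J^+}(o)=P_{z,J}(o)P_{z',J}(o)$. Consequently
\begin{equation}
\label{eq:paste}
\hel^2(P_{z,J^+},P_{z',J^+})\le\hel^2(P_{z,J},P_{z',J})+\tfrac12\bigl(P_{z,J}(\bot)+P_{z',J}(\bot)\bigr).
\end{equation}
Now draw $t$ uniformly, draw $J$ conditioned on $|J_t|=1$, and draw $i$ uniformly from the rest of row $t$. Compared with the distribution in \eqref{eq:hel}, the pair $(J,i)$ has density at most $2m/(m-1)\le3$, and $J$ has density at most $2$. So the left side of \eqref{eq:paste} has mean at most $3\omega/8+2\delta_0$. Since $\TV\le\sqrt2\,\hel$,
\begin{equation}
\label{eq:tv}
\E\,\TV(P_{z,J^+},P_{z',J^+})\le\sqrt{\omega+4\delta_0}.
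\end{equation}
Here $J^+$ is distributed as the original $J$ conditioned on having two positions in row $t$, and $i$ is a uniform one of these two.

Return to the original distribution. For fixed $t$ and $J$, translating $z$ by $\frac12\one_{J_t}$ shows that
\[
\E\bigl[F_O^t(z^t)-F_O^t(z^t+\tfrac12\one_{J_t})\bigm|J\bigr]\le\E_z\,\TV\bigl(P_{z,J},\,P_{z+\frac12\one_{J_t},J}\bigr).
\]
When $|J_t|=1$ we bound the right side by $1$. When $|J_t|=2$ we shift the two positions one at a time. By \eqref{eq:tv}, the average of the right side over $t$ and such $J$ is then at most $2\sqrt{\omega+4\delta_0}$. Hence
\begin{equation}
\label{eq:large}
\E[F_O(z)-F_O(z+\tfrac12\one_J)]\le\tfrac12+\sqrt{\omega+4\delta_0}.
\end{equation}

Combining \eqref{eq:correct}, \eqref{eq:small} and \eqref{eq:large} gives $0.27\le\pi\sqrt{2\omega}+\sqrt{\omega+0.044}$. As $\sqrt{0.044}<0.21$, we conclude that $\omega=\Omega(1)$, and so $C=\Omega(T\sqrt{m/\log m})$.
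\end{proof}

\section{Conclusion}

Up to logarithmic factors, the worst-case cost of two-party classification at constant error is the length of a hypothesis times the square root of the length of an example. For linear separators with long coefficients, it is the length of a hypothesis alone. Three questions remain open. For separators with $L\ll d$, our upper bound exceeds the $\Omega(dL)$ lower bound. For a coordinator without data, the exponent of $b$ lies between $1/2$ and $2/3$. Finally, our protocols sample from distributions over the whole class, and we do not know whether the same savings can be had in polynomial time.

\end{document}
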